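\documentclass[reprint,onecolumn,aip,jcp]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\I}{\mathtt{I}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\obs}{\mathcal{O}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Variance reduction through conditioning in expanded ensembles: a short proof from exact identities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An expanded ensemble simulation samples an external parameter together with the configuration of a system. Ath\`enes and Terrier showed that averaging this parameter out turns the binning, standard reweighting, self-consistent reweighting and CZAR estimators into a single estimator, whose asymptotic variance is the smallest of all. We give a short proof of this theorem. The main step concerns the self-consistent equations. Written in multiplicative unknowns, they take an exact linear form, from which convergence, asymptotic normality and the variance comparison follow together. The argument holds on any configuration space and needs only the law of large numbers, the central limit theorem and Slutsky's lemma. It also gives the exact reduction of variance, and hence the conditions under which the reduction is strict.
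\end{abstract}

\maketitle

\section{Introduction}

A molecular simulation delivers a finite sample, and the precision of the thermodynamic averages computed from it depends on how the sampled states are weighted. In the expanded ensemble method,~\cite{lyubartsev} each state consists of a configuration $q$ and a value $\zeta$ of an external parameter, such as an inverse temperature. We call $\zeta$ the label of the state. One may sort the states by label, reweight them from one label to another, or pool them through the self-consistent equations of the \textit{weighted histogram analysis method} (WHAM),~\cite{chodera} whose binless form is the \textit{multistate Bennett acceptance ratio} (MBAR).~\cite{shirts} When the label restrains a reaction coordinate, one may also use the \textit{corrected $z$-averaged restraint} (CZAR) estimator.~\cite{lesage}

Because the law of the label given the configuration is known, the labels can instead be averaged out. This is \emph{conditioning}, or Rao--Blackwellization, and it leads to the \textit{adiabatic reweighting} (AR) estimator.~\cite{cao} Tan~\cite{tan} used conditioning to improve adaptive sampling, and Carlson \emph{et al.}~\cite{carlson} related the conditioned estimator of partition functions to MBAR. The general theorem is due to Ath\`enes and Terrier:~\cite{athenes} for a fixed biasing potential and independent samples, conditioning any of the estimators above produces AR, and none of them has a smaller asymptotic variance than AR. Predescu \emph{et al.}~\cite{predescu} later compared an adaptive conditioned estimator of free energies with MBAR by means of overlap matrices.

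The difficult case is the self-consistent estimator, which is defined implicitly. Ref.~\citenum{athenes} regards it as a function of the joint histogram of labels and configurations on a countable space. That function is assumed smooth, the delta method and the law of total covariance are applied, and a limit of vanishing bin width is outlined for continuous spaces. A rigorous alternative is to adapt the asymptotic theory of MBAR, developed for prescribed numbers of states per label.~\cite{gill,geyer94,li} In the treatment of Li \emph{et al.},~\cite{li} a consistency theorem is followed by a central limit theorem for the roots of a nonlinear system, and then by the delta method. Micaletto~\cite{micaletto} recently obtained finite-sample bounds for MBAR free energies. For two labels the argument rests on monotonicity; for more, it controls a remainder through localization in the Hessian norm and a matrix Chernoff inequality.

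We show that the theorem needs none of these steps. With the unknowns written as factors $1+y_\lambda$, the self-consistent equations are exactly $L_My=\I(h-\pi)$. The right-hand side is the difference between the observed and conditioned label histograms, and the matrix $L_M$ has a positive lower bound that does not involve $y$. This one identity shows that $y$ tends to zero and that its fluctuations are those of the labels. A single lemma then covers all the estimators, for conditional expectations, total expectations and free energies alike.

The ingredients have precedents. The orthogonality in the lemma is the usual Rao--Blackwell argument, so for binning and standard reweighting we only streamline Ref.~\citenum{athenes}. The exact rearrangement of a rational equation, followed by a bound on its denominator, is the device Owen~\cite{owen} used for the Lagrange multiplier of empirical likelihood. Related rewritings of likelihood equations, with a matrix that depends on the solution, underlie the iterative algorithms of Refs.~\citenum{maystre} and~\citenum{thiede}.

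Section~\ref{sec:def} puts the estimators in a common form, and Sec.~\ref{sec:proof} states and proves the theorem. Section~\ref{sec:assess} examines strictness and the role of independence. The appendices recall why the self-consistent estimator is well defined and extend the theorem to correlated configurations.

\section{Expectations and estimators in the expanded ensemble}
\label{sec:def}

\subsection{Definitions}

The label ranges over a finite set $\varLambda$ with $n\geq2$ elements, and the configuration over a measure space $\mathcal{Q}$. Given a finite potential $U$ and a biasing potential $a$, the expanded ensemble has probability density
\[
 \mathrm{p}(\lambda,q)\propto\exp[a(\lambda)-U(\lambda,q)].
\]
The symbols $\E$ and $\V$ denote expectation and variance for $(\zeta,q)$ distributed according to $\mathrm{p}$. Unless stated otherwise, the sampled states $(\zeta_m,q_m)$ are independent with this law. Sample means are written
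\[
 \I(F)=\frac1M\sum_{m=1}^M F(\zeta_m,q_m).
\]
We use two probability vectors indexed by $\varLambda$,
\[
 h_\lambda=\1_{\{\zeta=\lambda\}},\qquad
 \pi_\lambda(q)=\E[h_\lambda|q]=\frac{e^{a(\lambda)-U(\lambda,q)}}{\sum_\mu e^{a(\mu)-U(\mu,q)}}>0 .
\]

Fix an observable $\obs(\lambda,q)$ and a nonnegative vector $v\in\mathbb{R}^\varLambda$ with $\E[v_\zeta]=1$, such that $v_\zeta\obs(\zeta,q)$ is integrable. The quantity to be estimated is
\[
 \theta=\E[v_\zeta\,\obs(\zeta,q)].
\]
When $v$ is supported on one label $\lambda$, this is the conditional expectation of $\obs$ given $\lambda$. The mean force of thermodynamic integration is the case $\obs=\partial_\lambda U$. When $v\propto e^{-a}$, it is the total expectation in the unbiased ensemble. If in addition $\obs$ is the indicator of a label, or of a bin of a reaction coordinate, then $-\ln\theta$ is the corresponding free energy.

Each estimator below assigns a vector of weights $w\in\mathbb{R}^\varLambda$ to every sampled state and returns
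\begin{equation}\label{eq:estimator}
 \Upsilon=\frac{\I\big(\sum_\lambda v_\lambda\obs(\lambda,q)\,w_\lambda\big)}{\I(v\cdot w)} .
\end{equation}
The normalization of $v$ cancels and need not be known. Setting
\[
 f_\lambda(q)=v_\lambda[\obs(\lambda,q)-\theta],\qquad \varphi(q)=f(q)\cdot\pi(q),
\]
we have
\begin{equation}\label{eq:error}
 \Upsilon-\theta=\frac{\I(f\cdot w)}{\I(v\cdot w)},\qquad \E[\varphi]=0,\qquad \E[v\cdot\pi]=1 .
\end{equation}

\subsection{Weighting the sampled states}

The AR estimator $\Upsilon_\Pi$ uses $w=\pi$.

The generic estimator $\Upsilon_{\rm G}$ of Ref.~\citenum{athenes} uses $w=g$, where
\begin{equation}\label{eq:g}
 g_\lambda(\zeta,q)=K_{\lambda\zeta}\,\frac{\pi_\lambda(q)}{\pi_\zeta(q)},\qquad \sum_\mu K_{\lambda\mu}=1 .
\end{equation}
The identity matrix $K$ gives binning, $g=h$, and the constant matrix $K_{\lambda\mu}=1/n$ gives standard reweighting. For free energies, these are the thermodynamic occupation and free energy perturbation methods. Conditioning means replacing $g$ by $\E[g|q]$.

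The self-consistent estimator $\Upsilon_{\rm SC}$ uses $w=\pi/(x\cdot\pi)$, where the positive vector $x$ solves
\begin{equation}\label{eq:sc}
 \I\Big(\frac{x_\lambda\pi_\lambda}{x\cdot\pi}\Big)=\I(h_\lambda)\quad(\lambda\in\varLambda),\qquad \sum_\lambda x_\lambda=n .
\end{equation}
These are the binless WHAM equations. Their usual unknowns, the free energies $\widehat A(\lambda)$, are related to ours by $x_\lambda\propto\I(h_\lambda)\,e^{\widehat A(\lambda)-a(\lambda)}$. There is exactly one solution once every label has been visited (Appendix~\ref{app:exist}). Conditioning means replacing $\I(h_\lambda)$ by $\I(\pi_\lambda)$ in Eq.~\eqref{eq:sc}.

\subsection{Harmonic coupling}

CZAR applies when the labels are real numbers coupled to a reaction coordinate $\xi=\xi(q)$ by
\[
 U(\lambda,q)=U_0(q)+R(\lambda,\xi),\qquad R(\lambda,z)=\tfrac{\kappa}{2}(\lambda-z)^2+\varepsilon(z).
\]
Here $\kappa>0$, and $\varepsilon$ is chosen so that $\sum_\lambda e^{-R(\lambda,z)}=1$. Put
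\[
 B(z)=\ln\sum_\lambda e^{a(\lambda)-R(\lambda,z)},\qquad d(\zeta,q)=-\partial_zR(\zeta,\xi).
\]
Differentiating $B$ gives $\E[d|q]=B'(\xi)$. For $v\propto e^{-a}$, the total AR weight $v\cdot\pi$ of a state is proportional to $e^{-B(\xi)}$. CZAR replaces $B$ in this weight by a numerical integral of the bin averages of $d$.

As in Ref.~\citenum{athenes}, we leave out the deterministic errors of binning and quadrature. Thus $\xi$ takes values in a finite grid of at least two points, each of positive probability, and $\1_z$ is the indicator of $\{\xi=z\}$. If $W$ is the matrix of the cumulative quadrature rule, $B$ is replaced by $B+\Delta$, with
\begin{equation}\label{eq:delta}
 \Delta_z=\sum_{z'}W_{zz'}\Big[\frac{\I(\1_{z'}d)}{\I(\1_{z'})}-B'(z')\Big].
\end{equation}
The CZAR estimator $\Upsilon_{\rm CZ}$ therefore uses $w=e^{-\Delta_\xi}\pi$. Conditioning means replacing $d$ by $\E[d|q]$.

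\section{Variance reduction by conditioning}
\label{sec:proof}

The conditional covariance matrix of $h$ given $q$ is
\[
 C(q)=\operatorname{diag}(\pi)-\pi\pi^T .
\]
It annihilates constant vectors. It is positive definite on the space $S$ of vectors with zero sum, because $y\cdot Cy=\V[y_\zeta|q]$ and every $\pi_\lambda$ is positive. Positively weighted averages of such matrices, including $L=\E[C]$, share both properties. Their inverses are always taken on $S$ and extended by zero on constant vectors.

The following is the theorem of Ath\`enes and Terrier, with the variance gaps made explicit.

\begin{theorem}\label{thm}
Let $\mathrm X$ be $\mathrm G$, $\mathrm{SC}$ or $\mathrm{CZ}$. Assume $\E[\varphi^2]<\infty$ and, if $\mathrm X=\mathrm G$, also $\E[(f\cdot g)^2]<\infty$. Conditioning turns $\Upsilon_{\rm X}$ into $\Upsilon_\Pi$. The errors $\sqrt M(\Upsilon_\Pi-\theta)$ and $\sqrt M(\Upsilon_{\rm X}-\theta)$ converge in law to centered normal variables, whose variances satisfy
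\[
 \sigma_\Pi^2=\E[\varphi^2]\leq\sigma_{\rm X}^2 .
\]
More precisely,
\begin{align}
 \sigma_{\rm G}^2-\sigma_\Pi^2&=\E\big[\V[f\cdot g\,|q]\big],\label{eq:gapG}\\
 \sigma_{\rm SC}^2-\sigma_\Pi^2&=c\cdot L^{-1}c, & c&=\E[\varphi\pi],\label{eq:gapSC}\\
 \sigma_{\rm CZ}^2-\sigma_\Pi^2&=\kappa^2\sum_z(W^T\gamma)_z^2\,\frac{\V[\zeta|\xi=z]}{\E[\1_z]}, & \gamma_z&=\E[\varphi\1_z].\label{eq:gapCZ}
\end{align}
If $\theta>0$, the same holds for the estimators $-\ln\Upsilon$ of $-\ln\theta$, with all variances divided by $\theta^2$.
\end{theorem}

Below, limits are almost sure unless stated otherwise, and $M$ is large enough for the estimators to be defined. Each case is an application of the next lemma.

\begin{lemma}\label{lem}
Let $r(\zeta,q)$ be a square integrable vector with $\E[r|q]=0$. Suppose that $\I(v\cdot w)\to1$ and
\begin{equation}\label{eq:split}
 \I(f\cdot w)=\I(\varphi)+b_M\cdot\I(r),
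\end{equation}
where the random vectors $b_M$ converge to a constant $b$. Then $\sqrt M(\Upsilon-\theta)$ converges in law to a centered normal variable of variance $\E[\varphi^2]+\E[(b\cdot r)^2]$.
\end{lemma}

\begin{proof}
Since $\sqrt M\,\I(r)$ is bounded in probability, Slutsky's lemma lets us replace $b_M$ by $b$, and the denominator in Eq.~\eqref{eq:error} by $1$. The central limit theorem applies to what remains, $\sqrt M\,\I(\varphi+b\cdot r)$. The cross term in the variance vanishes because $\varphi$ depends on $q$ alone and $\E[r|q]=0$.
\end{proof}

Taking $r=0$ settles AR. The last assertion of the theorem follows from the others by Slutsky's lemma, since $(\ln t-\ln\theta)/(t-\theta)\to1/\theta$ as $t\to\theta$. It remains to establish Eq.~\eqref{eq:split} for the three competing estimators.

\subsection{Binning, standard reweighting and generic weights}

By Eq.~\eqref{eq:g}, $g$ is integrable and $\E[g_\lambda|q]=\sum_\mu K_{\lambda\mu}\pi_\lambda=\pi_\lambda$. Hence conditioning gives AR, and $\I(v\cdot g)\to1$. The lemma with $r=f\cdot g-\varphi$ and $b_M=1$ yields Eq.~\eqref{eq:gapG}.

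The same orthogonality compares the plain estimates of the marginal probability of $\lambda$ at every sample size:
\begin{equation}\label{eq:marginal}
 \V[\I(g_\lambda)]=\V[\I(\pi_\lambda)]+\tfrac1M\,\E\big[\V[g_\lambda|q]\big].
\end{equation}

\subsection{Self-consistent reweighting}
\label{sec:sc}

Write $x_\lambda=1+y_\lambda$, so that $y\in S$ and $x\cdot\pi=1+y\cdot\pi$. Then
\[
 \frac{x_\lambda\pi_\lambda}{x\cdot\pi}-\pi_\lambda=\frac{\pi_\lambda(y_\lambda-y\cdot\pi)}{x\cdot\pi}=\frac{(Cy)_\lambda}{x\cdot\pi},
 \qquad
 f\cdot w=\frac{\varphi}{x\cdot\pi}=\varphi-\frac{\varphi\,\pi\cdot y}{x\cdot\pi}.
\]
Averaging over the sample and using Eq.~\eqref{eq:sc}, we obtain the exact identities
\begin{align}
 L_M\,y&=\I(h-\pi), & L_M&=\I\Big(\frac{C}{x\cdot\pi}\Big),\label{eq:key}\\
 \I(f\cdot w)&=\I(\varphi)-c_M\cdot y, & c_M&=\I\Big(\frac{\varphi\pi}{x\cdot\pi}\Big).\label{eq:key2}
\end{align}
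Conditioning replaces the right-hand side of Eq.~\eqref{eq:key} by zero. It thus gives $y=0$ and $w=\pi$, which is AR. Without conditioning, eliminating $y$ gives Eq.~\eqref{eq:split} with
\[
 r=h-\pi,\qquad b_M=-L_M^{-1}c_M .
\]

Whatever $x$ may be, we have $0<x\cdot\pi\leq n$. Therefore $L_M\geq\I(C)/n$ as quadratic forms, and since $\I(C)\to L$, the matrices $L_M^{-1}$ stay bounded. As $\I(h-\pi)\to0$, Eq.~\eqref{eq:key} forces $y\to0$, so that $x\cdot\pi\to1$ uniformly in $q$. The law of large numbers now gives $L_M\to L$, $c_M\to c$ and $\I(v\cdot w)\to1$. The lemma applies with $b=-L^{-1}c$, and
\[
 \E[(b\cdot r)^2]=b\cdot Lb=c\cdot L^{-1}c ,
\]
which is Eq.~\eqref{eq:gapSC}.

\subsection{Reweighting along a reaction coordinate}

Conditioning makes every bracket in Eq.~\eqref{eq:delta} vanish and thus gives AR. Without conditioning, the bracket indexed by $z$ equals $\I(r_z)/\I(\1_z)$, where $r_z=\1_z\,(d-\E[d|q])$. Hence $\Delta\to0$ and $\I(v\cdot w)\to1$. Moreover,
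\[
 \I(f\cdot w)=\sum_z e^{-\Delta_z}\,\I(\varphi\1_z)=\I(\varphi)-\gamma_M\cdot\Delta,\qquad
 \gamma_{M,z}=\I(\varphi\1_z)\,\frac{1-e^{-\Delta_z}}{\Delta_z}\to\gamma_z ,
\]
the fraction being $1$ when $\Delta_z=0$. This is Eq.~\eqref{eq:split} with $b_{M,z}=-(W^T\gamma_M)_z/\I(\1_z)$. The functions $r_z$ have disjoint supports and $\E[r_z^2]=\kappa^2\,\E[\1_z]\,\V[\zeta|\xi=z]$, so the lemma yields Eq.~\eqref{eq:gapCZ}. This completes the proof of Theorem~\ref{thm}.\qed

\section{Assessment of the variance gaps}
\label{sec:assess}

\subsection{Strict reduction}

Ref.~\citenum{athenes} states its inequalities as strict ones. Equations~\eqref{eq:gapG}--\eqref{eq:gapCZ} show exactly when they are. The generic gap is positive unless $f\cdot g$ is almost surely a function of $q$. The self-consistent gap is positive unless $c=0$, since $\E[\varphi]=0$ places $c$ in $S$. The CZAR gap is positive unless $W^T\gamma=0$.

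\subsubsection*{Conditional and total expectations}

For an expectation given $\lambda$, the generic gap is
\[
 \E\big[(\obs(\lambda,q)-\theta)^2\,\V[g_\lambda|q]\big]\big/\E[h_\lambda]^2 .
\]
It is positive under the hypotheses of Ref.~\citenum{athenes}, namely that $\obs(\lambda,\cdot)$ is not almost surely constant and that $\V[g_\lambda|q]>0$. For binning the second hypothesis always holds, since $\V[h_\lambda|q]=\pi_\lambda(1-\pi_\lambda)$.

For the same expectation, $c_\mu$ is the covariance of $\obs$ and $\pi_\mu$ given $\zeta=\lambda$. AR thus strictly improves on the self-consistent estimator if and only if one of these covariances is nonzero. This condition replaces the positive definiteness assumed in Appendix~B of Ref.~\citenum{athenes}, and it cannot be dropped: for $\varLambda=\{1,2\}$, $\mathcal{Q}=\mathbb{R}$, $U=\lambda q^2$ and $\obs=q$, symmetry gives $c=0$. Total expectations also need a condition. If $a=0$ and $\obs$ depends only on $q$, binning and AR both equal $\I(\obs)$.

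\subsubsection*{Free energies}

For the free energy of a label, $f$ does not depend on $q$ and has entries of both signs. The binning gap $\E[\V[f_\zeta|q]]$ is therefore always positive. The gaps of self-consistent and standard reweighting are positive whenever $\sigma_\Pi>0$. For the former, this follows from $f\cdot c=\sigma_\Pi^2$. For the latter, $f\cdot g=\varphi/(n\pi_\zeta)$, so a zero gap forces $\varphi=0$ almost surely outside the set where $\pi$ is uniform. On that set $\varphi$ is constant, and $\E[\varphi]=0$ then gives $\sigma_\Pi=0$.

For the free energy of a bin $z^\star$, we have $\varphi=(v\cdot\pi)(\1_{z^\star}-\theta)$ with $0<\theta<1$. Hence $\gamma$ is nonzero and has zero sum. With the rectangle or trapezoidal rule, every grid function is of the form $W\beta$ plus a constant, as one sees by matching its increments successively. Writing $\gamma$ in this form gives $\beta\cdot W^T\gamma=|\gamma|^2>0$. The CZAR gap is therefore positive.

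\subsection{Correlated samples}

The asymptotic comparisons in Ref.~\citenum{athenes} are derived for independent states, with a remark that correlations would not alter them. Appendix~\ref{app:corr} confirms this when the configurations are propagated under their marginal law and the labels are drawn independently given the trajectory.

The remark does not extend to all Markov chains, for which conditioning is known to be capable of increasing the variance.~\cite{geyer95} For an example, take two equally probable labels with different conditional laws of $q$. At each step, keep the label with probability $\eta\in(0,1)$ and switch it otherwise, then draw $q$ afresh given the new label. This chain is reversible with respect to $\mathrm p$. The label has autocorrelation $(2\eta-1)^k$ at lag $k$, so the binning estimate $\I(h_\lambda)$ has asymptotic variance $\eta/[4(1-\eta)]$. The configurations are independent given the labels, so
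\[
 M\,\V[\I(\pi_\lambda)]\geq\E\big[\V[\pi_\lambda|\zeta]\big]>0 .
\]
This bound does not depend on $\eta$. For small $\eta$, binning is better than AR.

\section{Summary and Conclusion}

The error of each estimator considered here splits into the error of adiabatic reweighting and a term driven by the labels. The second term is asymptotically the sample mean of a function centered given the configuration, so the two variances add. For the self-consistent estimator, both the splitting and the convergence of its coefficients come from Eqs.~\eqref{eq:key} and~\eqref{eq:key2} and the bound $x\cdot\pi\leq n$. No implicit function has to be differentiated, no prior consistency theorem is needed, and the configuration space is never discretized.

\appendix

\section{Solvability of the self-consistent equations}
\label{app:exist}

Existence and uniqueness are classical;~\cite{gill,geyer94} we include a proof for completeness. Suppose that every label has been visited. The function
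\[
 x\mapsto\prod_{m=1}^M\frac{x_{\zeta_m}}{x\cdot\pi(q_m)}
\]
is continuous on the simplex $\{x\geq0,\ \sum_\lambda x_\lambda=n\}$, positive in its interior and zero on its boundary. It therefore has an interior maximum. Since the function is invariant under scaling of $x$, all partial derivatives of its logarithm vanish there, which is Eq.~\eqref{eq:sc}.

If $x$ and $x'$ are two solutions, put $\tilde\pi_\lambda=x_\lambda\pi_\lambda/(x\cdot\pi)$ and $\tilde x_\lambda\propto x'_\lambda/x_\lambda$, with $\sum_\lambda\tilde x_\lambda=n$. Then $\I\big(\tilde x_\lambda\tilde\pi_\lambda/(\tilde x\cdot\tilde\pi)\big)=\I(\tilde\pi_\lambda)$. This is the conditioned system with $\tilde\pi$ in place of $\pi$, so the algebra leading to Eq.~\eqref{eq:key} gives $\tilde x_\lambda=1$ for all $\lambda$. Hence $x'=x$.

\section{Extension to correlated configurations}
\label{app:corr}

Let $(q_m)$ be stationary and ergodic, with the marginal law of $q$ under $\mathrm p$, and assume that $\sqrt M\,\I(\varphi)$ converges in law to $\mathcal N(0,s^2)$. Given the whole trajectory $Q=(q_m)$, let the labels be independent with laws $\pi(q_m)$. We show that Theorem~\ref{thm} holds with $\sigma_\Pi^2=s^2$ and the same gaps.

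The labels can be generated from $Q$ and an independent sequence of independent uniform variables. The sequence $(\zeta_m,q_m)$ is thus stationary and ergodic, and all the almost sure limits of Sec.~\ref{sec:proof} persist. Only Lemma~\ref{lem} has to be checked.

Let $\rho$ be $b\cdot r$ or a component of $r$. Given $Q$, the variables $\rho(\zeta_m,q_m)$ are independent and centered. By the ergodic theorem, for every integer $A\geq0$,
\[
 \I\big(\E[\rho^2\1_{\{|\rho|>A\}}|q]\big)\to\E[\rho^2\1_{\{|\rho|>A\}}].
\]
The case $A=0$ identifies the limiting conditional variance, and letting $A\to\infty$ verifies Lindeberg's condition. Lindeberg's central limit theorem then gives, almost surely,
\[
 \E\big[e^{it\sqrt M\,\I(\rho)}\,\big|\,Q\big]\to e^{-t^2\E[\rho^2]/2}.
\]
In particular $\sqrt M\,\I(r)$ is bounded in probability. Take $\rho=b\cdot r$, multiply by $e^{it\sqrt M\,\I(\varphi)}$, which depends on $Q$ alone, and take expectations. By dominated convergence, $\sqrt M\,\I(\varphi+b\cdot r)$ converges in law to $\mathcal N(0,s^2+\E[(b\cdot r)^2])$, as required. Equation~\eqref{eq:marginal} also remains valid, by conditioning on $Q$.

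\end{document}
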